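\documentclass[aps,prl,reprint,floatfix]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{criterion}{Criterion}

\begin{document}

\title{Typical configurations of mixed spherical spin glasses can stay
connected below the threshold energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How far can one travel from a typical configuration of a spherical spin glass
without leaving its energy level set? Persistent random walks suggest that, in
the $3+4$ and $3+5$-spin models, long journeys end at the threshold energy. We
prove that they do not: at explicit energies slightly below it, one large
component still carries almost all of the microcanonical measure. In pure models
of degree $p\geq3$ weakly perturbed by higher degrees, the same holds at every
negative energy above the algorithmic threshold. For logarithmically correlated
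mixtures we locate the transition exactly, to leading order as the number of
scales diverges. It can lie far above or far below the threshold. Past it, we
find the exponent governing the diameter of a typical component at all but
countably many energies.
\end{abstract}

\maketitle

\paragraph{Introduction.}

The level sets of a glassy landscape break apart as the energy is lowered. In
pure spherical spin glasses this is usually read off from the stationary points.
There are no minima or low-index saddles above the threshold energy
$E_\text{th}$, so the level sets there are connected \cite{CK,ABC}. In mixed
models, minima and saddles coexist over a range of energies, and several
landmarks separate. These include the threshold, the energy where the Euler
characteristic changes behavior \cite{KDtop}, and the limit $E_\text{alg}$ of
stable algorithms \cite{Subag,HS}. Their relation to gradient descent is a
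subject of its own \cite{FFR,Lang}.

Kent-Dobias proposed to ask instead when \emph{typical} points of a level set
stop belonging to a large component \cite{KD}. He conjectured that an infinitely
persistent random walker loses ergodicity at that energy. From numeric solutions
of the walker's dynamics he concluded that, in the $3+4$ and $3+5$-spin models,
the transition is at $E_\text{th}$.

Here we remove the walker and study the component of a typical point directly.
We ask how large it is and what limits its size. Earlier work has counted the
saddles around deep minima of pure models and built paths between such minima
\cite{RBC,PBR}. We know of no earlier test of typical connectivity near the
threshold of a mixed model that does not pass through dynamics.

Our approach is to draw paths through the \emph{interior} of the sphere and then
push them back onto it. We also compute the landscape exactly on a plane through
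a typical point, at any level of replica symmetry breaking. Connectivity then
follows from an inequality for a function of two variables. The inequality holds
below $E_\text{th}$ in both mixed models of Ref.~\cite{KD}, which disproves the
conclusion drawn there. In mixtures with a diverging number of scales it is also
necessary to leading order, and so determines the transition.

\paragraph{The model.}

Let $H$ be the centered Gaussian polynomial on $\mathbb R^N$ with covariance
$Nf(x\cdot x'/N)$, where $f(q)=\sum_{p=2}^Pc_pq^p$ and $c_p\geq0$. The
$p+s$-spin model has $f(q)=\frac14(q^p+q^s)$. It is convenient to reverse the
sign and rescale,
\begin{equation}
 u(y)=-H(\sqrt N y)/N=\sum_pu_p(y),
\end{equation}
with $u_p$ homogeneous of degree $p$. We call $e=-E$ the depth of the energy
density $E$. The threshold and algorithmic depths are
\begin{equation}
 e_\text{th}=\frac{f'(1)^2+f(1)[f''(1)-f'(1)]}{f'(1)\sqrt{f''(1)}},
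 \quad e_\text{alg}=W(0),
\end{equation}
where
\begin{equation}
 W(q)=\int_q^1\sqrt{f''(q')}\,dq'.
\end{equation}

Write $S$ for the unit sphere and $B$ for the closed unit ball. The level set
$\Omega_e=\{x\in S:u(x)=e\}$ carries the microcanonical probability measure
$\nu_e\propto\delta(u(x)-e)\,dx$. A property of the disorder holds \emph{with
high probability} if its probability tends to one as $N\to\infty$ at fixed $f$
and $e$. A property holds for a \emph{typical point} if the same is true when
$x$ is also drawn from $\nu_e$. We call $\Omega_e$ \emph{typically connected}
if, with high probability, one of its components has $\nu_e$-mass $1-o(1)$ and
contains two orthogonal points.

We use the known equilibrium solution \cite{CS,Talagrand,Chen}. With $dx$ the
uniform probability measure, $N^{-1}\ln\int_S\exp(N\beta u)\,dx$ converges to
\begin{equation}\label{eq:CS}
 \Psi=\min_m\frac12\int_0^1\left[\beta^2f'(q)m(q)
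 +\frac1{\hat m(q)}-\frac1{1-q}\right]dq.
\end{equation}
Here $m$ is a distribution function on $[0,1]$ equal to one near $q=1$, and
$\hat m(q)=\int_q^1m$. In terms of the minimizer, set
\begin{equation}\label{eq:ep}
 e_p=\beta c_p\int_0^1pq^{p-1}m(q)\,dq,\qquad \mu=\sum_ppe_p.
\end{equation}
The sum $e(\beta)=\sum_pe_p$ increases continuously and strictly from zero to
the ground-state depth (see the end matter). From now on $\beta$ is the solution
of $e(\beta)=e$.

\paragraph{The path criterion.}

Subag's algorithm gains depth $W(|y|^2)$ in moving from any $y\in B$ to the
sphere \cite{Subag}. Our first lemma says that this gain is available along a
whole path at once, with no loss of continuity.

\begin{lemma}\label{lem:lift}
Fix $\delta>0$. With high probability, the following holds for every $c$ and
every path in $B$ from $x\in S$ to $y\in B$ along which
$u+W(|\cdot|^2)\geq c$.

(a) If $y\in S$, a path in $S\cap\{u\geq c-\delta\}$ joins $x$ to $y$.

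(b) For every unit vector $v$, a path in $S\cap\{u\geq c-\delta\}$ joins $x$ to
a point $x'$ with $x'\cdot v=y\cdot v$.

The same is true with $-u$ in place of $u$.
\end{lemma}

The proof adapts the Morse-theoretic argument of Andreotti and Frankel for the
Lefschetz hyperplane theorem \cite{AF}. To apply it, we need to know $u$ along
some path from a typical point to the origin.

\begin{lemma}\label{lem:plane}
Let $x$ be a typical point of $\Omega_e$, and let $g$ be the component of
$\nabla u(x)$ tangent to $S$. In probability, $u_p(x)\to e_p$ and
$|g|^2\to\mu/\beta$, and $u(rx+\beta\sigma g)$ converges uniformly on compact
sets of $(r,\sigma)$ to
\begin{align}\label{eq:U}
 U(r,\sigma)={}&\sum_pe_p(r+\sigma)^p\notag\\
 &-\beta\big[f(r+\sigma)-f(r)-\sigma f'(r)\big].
\end{align}
\end{lemma}

The landscape around an equilibrium point can also be described by conditioning
on the centers of pure states, under assumptions on the mixture and on $m$
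\cite{DS}. Equation \eqref{eq:U} needs no such assumptions. It follows from
integration by parts on the sphere, of the kind that gives the configurational
temperature \cite{Rugh}.

The plane spanned by $x$ and $g$ meets $B$ in the ellipse
$r^2+\beta\mu\sigma^2\leq1$. On this ellipse define
\begin{equation}
 F(r,\sigma)=U(r,\sigma)+W(r^2+\beta\mu\sigma^2),
\end{equation}
so that $F(1,0)=e$ and $F(0,0)=e_\text{alg}$.

\begin{criterion}
Suppose a path in the ellipse runs from $(1,0)$ to $(r_0,\sigma_0)$, with
$0\leq r_0<1$, and that $F>e$ on it except at the start. Then the component of a
typical $x\in\Omega_e$ contains a point of overlap $r_0$ with $x$. If the path
ends at the origin, $\Omega_e$ is typically connected.
\end{criterion}

The lemmas and the criterion are proved in the end matter. Along the axis
$\sigma=0$ the condition reads
\begin{equation}\label{eq:ray}
 W(r^2)>\sum_pe_p(1-r^p).
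\end{equation}
The right side is the depth lost by forgetting the starting point down to
overlap $r$. The left side is depth that can be recovered wherever one goes.

\paragraph{Exact behavior.}

This comparison becomes sharp when the landscape has many scales. Let $L=\ln P$
and take
\begin{equation}\label{eq:many}
 f(q)=\sum_{p=2}^Pa\Big(\frac{\ln p}L\Big)^2\frac{q^p}p.
\end{equation}
The profile $a$ on $[0,1]$ is fixed, piecewise continuous, continuous at $1$,
and bounded between positive constants. Degrees near $P^t$ roughen the landscape
at distance $P^{-t/2}$, with amplitude $a(t)$. We send $P\to\infty$ after
$N\to\infty$.

These are spherical relatives of the multiscale logarithmic landscapes of
Fyodorov and Bouchaud \cite{FB}. Their thermodynamics is that of the continuous
random energy model \cite{BK}, whose algorithmic threshold is also known
\cite{AM}. That model lives on a tree, so it has no notion of a continuous path
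between configurations. Percolation of the high points of a single logarithmic
field in large dimension is studied in Ref.~\cite{DGZ}.

Let $A(t)=\int_0^ta^2$, let $\hat A$ be its least concave majorant, and put
$\beta_\infty=\hat A'(1^-)^{-1/2}$. For $0<\beta<\beta_\infty$ define
\begin{align}
 d_\beta(t)&=a(t)^2\min\{\beta,\hat A'(t)^{-1/2}\},\\
 J_\beta(t)&=\int_t^1\big[a(t')-d_\beta(t')\big]\,dt'.
\end{align}
We will see that $d_\beta(t)$ is the depth a typical point draws from scale $t$.
Its integral increases with $\beta$ from zero to $\int_0^1(\hat A')^{1/2}$, the
ground-state value of the tree model. The function $J_\beta$ is the surplus in
\eqref{eq:ray}, in units of $L$. Set
\begin{align}
 \beta_\text{con}&=\sup\{\beta<\beta_\infty:J_\beta\geq0\text{ on }[0,1]\},\\
 t_*(\beta)&=\sup\{t:J_\beta(t)<0\},\qquad\beta>\beta_\text{con}.
\end{align}

\begin{theorem}\label{thm:many}
Consider the model \eqref{eq:many} at depth $e=L\int_0^1d_\beta$, with
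$0<\beta<\beta_\infty$ fixed.

(a) If $\beta<\beta_\text{con}$, then $\Omega_e$ is typically connected for all
large $P$.

(b) If $\beta>\beta_\text{con}$, then $t_*>0$. For every $\eta>0$ and all large
$P$, the component of a typical point has diameter at most $P^{-t_*/2+\eta}$. If
$t_*$ is continuous at $\beta$, the diameter is also at least
$P^{-t_*/2-\eta}$.
\end{theorem}

Since $t_*$ is monotone, the last condition excludes at most countably many
$\beta$. The proof is in the end matter. The upper bound rests on the fact that
a long path crosses many independent regions at each scale, and cannot find
exceptional depth in all of them.

Write $e_\text{con}=L\int_0^1d_{\beta_\text{con}}$ for the transition. It has a
simple form when it precedes the equilibrium glass transition at
$\beta=\hat A'(0)^{-1/2}$. In that case
\begin{equation}
 \frac{e_\text{con}}L=A(1)\inf_{0\leq t<1}\frac{\int_t^1a}{\int_t^1a^2}.
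\end{equation}
For comparison, $f'(1)\sim a(1)^2P$ and $f''(1)\sim a(1)^2P^2/2$, and
\begin{equation}
 \frac{e_\text{th}}L\to\frac{A(1)}{\sqrt2\,a(1)},\qquad
 \frac{e_\text{alg}}L\to\int_0^1a.
\end{equation}
The threshold sees only the total variance and the finest scale, whereas
connectivity can fail at any scale.

Both orderings occur. For $a=1$, we have $e_\text{con}\sim e_\text{alg}\sim L$
and $e_\text{th}\sim L/\sqrt2$, so typical points stay connected to $\sqrt2$
times the threshold depth. Now raise $a$ to $2$ on the interval $[0.8,0.9]$.
Then $\beta_\text{con}=3/5$ and
\begin{equation}
 (e_\text{con},e_\text{th},e_\text{alg})/L\to(0.78,\ 0.919\ldots,\ 1.1).
\end{equation}
Typical points are confined well before either landmark is reached. Their
components first appear with $t_*=0.8$ and then shrink, with
$t_*=0.9-0.1(1-\beta)/(4\beta-2)$ for $3/5<\beta<\sqrt3/2$.

\paragraph{Mixtures of few degrees.}

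At fixed $P$ the criterion is only known to be sufficient. This is enough to
rule out the threshold arbitrarily close to the pure models.

\begin{theorem}\label{thm:near}
Let $f=\frac12(q^p+\varepsilon\tilde f)$, where $p\geq3$ and $\tilde f$ is a
polynomial with nonnegative coefficients whose terms all have degree greater
than $p$. For all sufficiently small $\varepsilon\geq0$, $\Omega_e$ is typically
connected at every depth $0<e<e_\text{alg}$.
\end{theorem}

For $\tilde f=q^s$, expanding the definitions gives
\begin{equation}
 e_\text{alg}-e_\text{th}
 =\frac{(p-2)(s-p)^2}{p(2s-p)\sqrt{2p(p-1)}}\,\varepsilon+O(\varepsilon^2).
\end{equation}
The first-order term is positive and is linear in $\tilde f$. Every such
nonzero perturbation therefore opens a connected window below $E_\text{th}$.

The models of Ref.~\cite{KD} are not small perturbations of pure ones, but for
them the criterion can be evaluated explicitly.

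\begin{theorem}\label{thm:two}
The $3+4$ and $3+5$-spin models are each typically connected on an open interval
of energies strictly below $E_\text{th}$. In the $3+4$-spin model the interval
contains an energy $E\simeq-1.1964$, while $E_\text{th}\simeq-1.1953$. In the
$3+5$-spin model it contains an energy $E\simeq-1.2272$, while
$E_\text{th}\simeq-1.2257$.
\end{theorem}

Both theorems use the same path. It first follows the sphere a short way along
the gradient, which removes much of the thermal energy, and then runs straight
to the origin. The gaps in Theorem~\ref{thm:two} are small, but they are at
least five times the closest approach to $E_\text{th}$ reported for the numeric
solutions of Ref.~\cite{KD}.

\paragraph{Conclusions.}

Typical connectivity can be established from the equilibrium solution, with no
dynamics and no count of stationary points. It outlasts the threshold in the
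$3+4$ and $3+5$-spin models, and in pure models weakly perturbed by higher
degrees. If infinitely persistent walkers do lose ergodicity at $E_\text{th}$ in
the first two, as the data of Ref.~\cite{KD} indicate, then there are typically
connected level sets below their transition. In the many-scale limit the
transition is exactly solvable. It occurs when the scales finer than some length
hold more depth than a path can sustain.

We have not located the transition exactly at fixed $P$, since
Theorems~\ref{thm:near} and \ref{thm:two} bound it from one side only. Our paths
pass through the origin and so cannot reach past $E_\text{alg}$. Whether other
paths can connect typical points there remains open.

\begin{thebibliography}{99}
\bibitem{CK} L. F. Cugliandolo and J. Kurchan, Phys. Rev. Lett. \textbf{71}, 173
(1993).
\bibitem{ABC} A. Auffinger, G. Ben Arous, and J. \v Cern\'y, Commun. Pure Appl.
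Math. \textbf{66}, 165 (2013).
\bibitem{KDtop} J. Kent-Dobias, On the topology of solutions to random
continuous constraint satisfaction problems, arXiv:2409.12781.
\bibitem{Subag} E. Subag, Commun. Pure Appl. Math. \textbf{74}, 1021 (2021);
lemma numbers refer to arXiv:1812.04588.
\bibitem{HS} B. Huang and M. Sellke, Commun. Pure Appl. Math. \textbf{78}, 60
(2025).
\bibitem{FFR} G. Folena, S. Franz, and F. Ricci-Tersenghi, Phys. Rev. X
\textbf{10}, 031045 (2020).
\bibitem{Lang} J. Lang, V. Citro, L. Leuzzi, and F. Ricci-Tersenghi, Aging phase
diagram and exact asymptotic energies of mixed spherical spin glasses,
arXiv:2608.20623.
\bibitem{KD} J. Kent-Dobias, Very persistent random walkers reveal transitions
in landscape topology, arXiv:2505.16653.
\bibitem{RBC} V. Ros, G. Biroli, and C. Cammarota, EPL \textbf{126}, 20003
(2019).
\bibitem{PBR} A. Pacco, G. Biroli, and V. Ros, J. Phys. A \textbf{57}, 07LT01
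(2024).
\bibitem{CS} A. Crisanti and H.-J. Sommers, Z. Phys. B \textbf{87}, 341 (1992).
\bibitem{Talagrand} M. Talagrand, Probab. Theory Relat. Fields \textbf{134}, 339
(2006).
\bibitem{Chen} W.-K. Chen, Electron. J. Probab. \textbf{18}, no.~94 (2013).
\bibitem{AF} A. Andreotti and T. Frankel, Ann. Math. \textbf{69}, 713 (1959).
\bibitem{DS} A. Dembo and E. Subag, Disordered Gibbs measures and Gaussian
conditioning, arXiv:2409.19453.
\bibitem{Rugh} H. H. Rugh, Phys. Rev. Lett. \textbf{78}, 772 (1997).
\bibitem{FB} Y. V. Fyodorov and J.-P. Bouchaud, J. Phys. A \textbf{41}, 324009
(2008).
\bibitem{BK} A. Bovier and I. Kurkova, Ann. Inst. H. Poincar\'e Probab. Stat.
\textbf{40}, 481 (2004).
\bibitem{AM} L. Addario-Berry and P. Maillard, Math. Stat. Learn. \textbf{2}, 77
(2019).
\bibitem{DGZ} J. Ding, E. Gwynne, and Z. Zhuang, Percolation of thick points of
the log-correlated Gaussian field in high dimensions, arXiv:2410.22075.
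\end{thebibliography}

\onecolumngrid
\section*{End Matter}
\twocolumngrid

\paragraph{Lifting paths to the sphere.}

We use two results of Subag \cite[Lemmas 3 and 11]{Subag}, both valid with high
probability. First, the derivatives of $u$ of orders one to three are bounded on
$B$, in operator norm, by a constant $M$. By rescaling, a similar bound holds on
any fixed ball. Second, for any $\eta>0$ and simultaneously for all $y\in B$,
the restriction of $\nabla^2u(y)$ to $y^\perp$ has a positive fraction of its
eigenvalues above $2\sqrt{f''(|y|^2)}-\eta$.

To prove Lemma~\ref{lem:lift}, take $\eta=\delta/4$ and choose a smooth function
$w$ on $[0,1]$ with
\begin{equation}
 w\leq\sqrt{f''}-\eta,\quad w(1)\leq-M,\quad
 \int_0^1\big|w-\sqrt{f''}\big|\leq2\eta.
\end{equation}
Put $\Phi(y)=u(y)+\int_{|y|^2}^1w$. Then $\Phi=u$ on $S$, and
$\Phi\geq c-2\eta$ on the given path. On $S$ the gradient of $\Phi$ points
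strictly outward, because $y\cdot\nabla\Phi\geq-M-2w(1)>0$. On $y^\perp$ we have
$\nabla^2\Phi=\nabla^2u-2wI$. Hence $\nabla^2\Phi$ has at least two positive
eigenvalues everywhere.

For (a), add an arbitrarily small linear function to make $\Phi$ Morse. Each
trajectory of its upward gradient flow either converges to a critical point or
reaches $S$ transversally in finite time. Those of the first kind fill finitely
many stable manifolds, each of codimension at least two. An arbitrarily small
perturbation of the path, with fixed ends, avoids them. Send every point of the
perturbed path to the point where its trajectory reaches $S$. This map is
continuous, fixes the ends, and does not decrease $\Phi$. Its image is the
required path.

For (b), assume $|y|<1$ and restrict $\Phi$ to the slice
$\{z\in B:z\cdot v=y\cdot v\}$. The restriction has a positive Hessian
eigenvalue everywhere, and hence no interior local maximum. Consider the
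component of $y$ in the part of the slice where $\Phi>c-3\eta$. The maximum of
$\Phi$ over this component is attained and is a local maximum, so it lies on
$S$. Extend the path to that point and repeat the argument for (a). Finally,
$-u$ has the same law as $u$.

\paragraph{The landscape around a typical point.}

We first prove Lemma~\ref{lem:plane} for the Gibbs measure
$G\propto\exp(N\beta u)\,dx$. We do so in a strong form: for each fixed
tolerance, with high probability the exceptional set has $G$-mass at most
$\exp(-cN)$ for some $c>0$.

Give each $u_p$ its own inverse temperature $\beta_p$. The limit \eqref{eq:CS}
is convex in these parameters, and is an attained minimum of smooth functions of
them. It is therefore continuously differentiable, with
$\partial\Psi/\partial\beta_p=e_p$. The Chernoff bound gives $u_p(x)\to e_p$ in
the strong form.

Let $Z$ be a tangent vector field on $S$ with flow $\varphi_h$, and put
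$D_Z=N^{-1}\operatorname{div}Z+\beta Z\cdot\nabla u$. A change of variables gives
\begin{equation}
 \int\exp\Big(N\int_0^hD_Z(\varphi_{h'}x)\,dh'\Big)\,dG(x)=1.
\end{equation}
Suppose that $|Z|=O(1)$, and that $D_Z$ is uniformly within $o(1)$ of a function
with Lipschitz constant $O(1)$. Markov's inequality, applied with small fixed
$h$ of either sign, then gives $D_Z\to0$ in the strong form.

To compute divergences we need the limits
\begin{equation}
 \frac{\operatorname{tr}\nabla^2u(y)}N\to0,\quad
 \frac{\operatorname{tr}[\nabla^2u(y)\nabla^2u(x)]}N\to f''(x\cdot y),
\end{equation}
uniformly for bounded $x$ and $y$. For fixed $x,y$, the two Hessians restricted
to $\{x,y\}^\perp$ are GOE matrices whose corresponding entries have covariance
$(1+\delta_{ij})f''(x\cdot y)/N$. By Bernstein's inequality, a fixed deviation
of the restricted traces has probability at most $\exp(-cN^2)$. A union bound
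over a net of $\exp O(N)$ pairs, together with the derivative bounds, gives
uniformity.

The tangential part of a vector field $V$ has divergence
$\operatorname{tr}_{x^\perp}DV-(N-1)x\cdot V$. For $V=\nabla u(x)$ this yields
\begin{equation}\label{eq:temp}
 D_Z=\beta|g|^2-\sum_ppu_p(x)+o(1),
\end{equation}
so $|g|^2\to\mu/\beta$. Next take $V=\nabla u(y)$ with $y=rx+\beta\sigma g(x)$.
The Jacobian of $y$ is $\beta\sigma\nabla^2u(x)$, plus a multiple of the
identity and a bounded term of rank one. Also $x\cdot y=r$. Writing
$U_N(r,\sigma)=u(y)$, we get
\begin{equation}
 D_Z=\beta\sigma f''(r)-\partial_rU_N+\partial_\sigma U_N+o(1).
\end{equation}
This tends to zero on any finite net of $(r,\sigma)$, and so uniformly on
compact sets by the derivative bounds. Integrating along lines of constant
$r+\sigma$, starting from $U_N(r,0)=\sum_pu_p(x)r^p$, gives \eqref{eq:U}.

The function $e(\beta)=\Psi'(\beta)$ is continuous and nondecreasing. If it took
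the same value at two temperatures, the two Gibbs densities would agree on a
thin shell around that depth, up to an arbitrarily small exponential rate. By
the strong form, some point would then make \eqref{eq:temp} vanish
asymptotically at both temperatures. This is impossible because $\mu>0$, so
$e(\beta)$ is strictly increasing.

It remains to pass from $G$ to $\nu_e$. Let $\Sigma=\Psi(\beta)-\beta e$ and
$I=[e,e+N^{-P}]$. The exceptional points with $u\in I$ have volume at most
$\exp N(\Sigma-c+o(1))$. For $e'\in I$, the set $\{u\geq e'\}$ has volume at
least $\exp N(\Sigma-o(1))$, as one sees from the Gibbs measure at
$\beta'>\beta$ on letting $\beta'\downarrow\beta$. Its volume is also below
$\frac12$. The isoperimetric inequality on $S$ and the bound $|\nabla u|\leq M$
give
\begin{equation}
 \int_S\delta(u-e')\,dx\geq M^{-1}\exp N(\Sigma-o(1)).
\end{equation}
By the coarea formula, the $\nu_{e'}$-mass of the exceptional set therefore
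tends to zero when $e'$ is drawn uniformly from $I$. The level set of $u$ at
$e'$ is that of $(e/e')u$ at $e$, with the same microcanonical measure. There
are $O(N^P)$ independent couplings, so this rescaling changes their law by
$O(N^{-P/2})$ in total variation. It changes the quantities in the lemma by
$o(1)$. This proves Lemma~\ref{lem:plane}.

\paragraph{Deriving the criterion.}

Let $\theta$ be the polar angle in the plane of $x$ and $g$, measured from $x$,
and let $x_\theta\in S$ be the point at that angle. Since $|g|$ is bounded below
and the Hessian is bounded, $u(x_\theta)$ is increasing for
$|\theta|\leq\theta_0$, with $\theta_0>0$ small and independent of $N$.
Likewise $\partial_\theta F>0$ near $(1,0)$. From an early point of the given
path we can thus increase $\theta$ to $\theta_0$ and then move radially to the
boundary, keeping $F>e$. We may therefore start the path at $x_{\theta_0}$, and
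by compactness it then has $F\geq e+3\delta$ for some $\delta>0$.

Call $x\in\Omega_e$ good if the limits of Lemma~\ref{lem:plane} hold at $x$
within a sufficiently small fixed tolerance. Good points have mass $1-o(1)$. By
Lemma~\ref{lem:lift}(b), a good $x$ is joined in $S\cap\{u\geq e\}$ to the set
$T=\{x'\in S:x'\cdot x=r_0\}$. If the path ends at the origin, we can
concatenate the paths of any two good points. Lemma~\ref{lem:lift}(a) then joins
those points in $S\cap\{u\geq e\}$.

The same conclusions hold in $S\cap\{u\leq e\}$. Indeed, $e_p\geq0$ gives
$-U(r,0)+W(r^2)>-e$ for all $0\leq r<1$. We can therefore repeat the argument
for $-u$, using the axis $\sigma=0$ and the angle $-\theta_0$.

Almost surely $e$ is a regular value. The component $\mathcal C$ of $x$ in
$\Omega_e$ is then a closed hypersurface, and it separates $S$ into two sides.
Just inside one side $u>e$, and just inside the other $u<e$. A path from $x$ in
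$\{u\geq e\}$ cannot enter the second side, and a path in $\{u\leq e\}$ cannot
enter the first. A point reached by both kinds of path thus lies in
$\mathcal C$. Similarly, the connected set $T$ meets $\mathcal C$. This proves
the criterion.

\paragraph{Exact solution for many scales.}

We begin with the equilibrium profile. Replace $\beta a$ by
$b=\beta a(1+\lambda1_{(t_0,1]})$, where $\lambda$ is a small source, and write
$\xi$ for the resulting $\beta^2f$. With $1-q=P^{-t}$, the functional in
\eqref{eq:CS} becomes
\begin{equation}
 \frac L2\int_0^\infty\Big[(1-q)\xi'(q)\,m(t)+\frac1{\bar m(t)}-1\Big]dt,
\end{equation}
where $\bar m(t)=\int_0^\infty m(t+h/L)\exp(-h)\,dh\in[m(t),1]$. The coefficient
$(1-q)\xi'(q)$ converges in $L^1(0,\infty)$ to $b(t)^21_{t<1}$. It follows that
\begin{equation}\label{eq:crem}
 \frac\Psi L\to\min_m\frac12\int_0^1\Big[b^2m+\frac1m-1\Big]dt,
\end{equation}
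with the minimum taken over nondecreasing $0<m\leq1$. A fixed trial function
gives the upper bound. Helly's theorem and Fatou's lemma give the lower bound.

For nondecreasing $m$ we have $\int a^2m\geq\int\hat A'm$, with equality if $m$
is constant on each interval where $\hat A>A$. Minimizing pointwise shows that
$m=\min\{1,(\beta^2\hat A')^{-1/2}\}$ is optimal at $\lambda=0$. Both sides of
\eqref{eq:crem} are convex in $\lambda$, and the limit is differentiable for the
same reason as $\Psi$. The derivatives therefore converge:
\begin{equation}\label{eq:profile}
 \frac1L\sum_{p>P^{t_0}}e_p\to\int_{t_0}^1d_\beta.
\end{equation}
This also holds for inverse temperatures $\beta_P\to\beta$. Since
$\int_0^1d_\beta$ is strictly increasing below $\beta_\infty$, the depth in
Theorem~\ref{thm:many} corresponds to such a sequence. We drop the subscript on
$\beta_P$.

Similarly, $(1-q)\sqrt{f''(q)}\to a(t)1_{t<1}$ in $L^1(0,\infty)$. Together with
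\eqref{eq:profile} and $0\leq e_p\leq\beta c_p$, this gives
\begin{equation}\label{eq:surplus}
 [F(r,0)-e]/L\to J_\beta(t),\qquad 1-r^2=P^{-t},
\end{equation}
uniformly for $0\leq t\leq1$.

\emph{Connection.} Suppose $J_{\beta'}\geq0$ on $[t_0,1]$, for some $t_0<1$ and
some $\beta'\in(\beta,\beta_\infty)$. Near $t=1$ we have
$d_{\beta'}=\beta'a^2$. Hence $J_\beta>0$ on $[t_0,1)$, and $\beta a(1)<1$. For
any $\eta>0$, \eqref{eq:surplus} gives $F(r,0)>e$ when $t_0\leq t\leq1-\eta$ and
$P$ is large.

In the remaining range $1-r^2\leq P^{\eta-1}$, degrees below $P^{1-2\eta}$
contribute a vanishing fraction of $f'(r)$ and of $f''(r^2)$. For small $\eta$
we may thus replace $a$ by $a(1)$ in both, with arbitrarily small relative
error. Now
\begin{equation}
 \Big(\sum_{j=0}^nr^j\Big)^2\leq\sum_{j=0}^{2n}(j+1)r^j
 \leq4\sum_{j=0}^n(j+1)r^{2j}.
\end{equation}
With $n=P-2$ and $\beta a(1)<1$, this gives $\beta f'(r)<2r\sqrt{f''(r^2)}$.
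Integrating from $r$ to $1$ and using $e_p\leq\beta c_p$ gives \eqref{eq:ray} in
this range too. The criterion then proves (a), with $t_0=0$. It also proves the
lower bound in (b) when $t_*<1$, because continuity of $t_*$ allows any
$t_0\in(t_*,1)$.

When $t_*=1$ we follow the boundary of the ellipse instead. For $r,\sigma\geq0$,
convexity gives
\begin{equation}\label{eq:arc}
 U(r,\sigma)-e\geq\mu(r+\sigma-1)-\tfrac12\beta f''(r+\sigma)\sigma^2.
\end{equation}
By \eqref{eq:profile} and \eqref{eq:ep}, $P^{1-\eta}\leq\mu=O(P)$. On the
boundary, for $0<\sigma\leq P^{-1-2\eta}$, we have $1-r\leq\sigma/2$ and
$f''(r+\sigma)=O(P^2)$, so the right side is positive. This arc reaches
$1-r^2\geq\beta P^{-1-5\eta}$. Since $\eta$ is arbitrary, the criterion
completes the lower bound.

\emph{Confinement.} Let $u_{s,t}$ be the sum of the $u_p$ with $P^s<p\leq P^t$,
and put $\ell_t=L^3P^{-t/2}$. We use the Gaussian union bound: with high
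probability, the largest of $\exp(Nh)$ centered Gaussians of variance at most
$v/N$ is at most $\sqrt{2vh}+1$. For fixed $0<s<t\leq1$ and large $P$, the
following two statements hold with high probability.

(i) If $y,z\in S$ and $|y-z|\leq\ell_t$, then $|u_{0,t}(y)-u_{0,t}(z)|=o(L)$.

To see this, note that $\sup_S|u_p|=O(\sqrt{pc_p})=O(1)$ by the
Sudakov--Fernique inequality and Gaussian concentration. Kellogg's inequality
gives $|\nabla u_p|\leq p\sup_S|u_p|$ on $B$. So $u_{0,t}$ has Lipschitz
constant $O(P^2)$, and it suffices to treat pairs in a net of mesh $P^{-3}$. For
these, $h=O(L)$ and
\begin{equation}
 v=O\Big(\sum_{p\leq P^t}\frac{\min\{1,p\ell_t^2\}}p\Big)=O(\ln L).
\end{equation}

(ii) If $\mathcal C\subset S$ is connected with diameter greater than $\ell_s$,
then within distance $\ell_s/2$ of any $y\in\mathcal C$ there is a point of
$\mathcal C$ at which
\begin{equation}\label{eq:block}
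 u_{s,t}\leq L\sqrt{(t-s)[A(t)-A(s)]}+o(L).
\end{equation}

To see this, let $n=\lfloor L\rfloor$ and choose points of $\mathcal C$ at
distances $j\ell_s/(2n)$ from $y$, for $j=1,\dots,n$. Replace each by the
nearest point of a fixed maximal $P^{-t/2}$-separated subset of $S$. By (i),
applied at $s$ and at $t$, this changes $u_{s,t}$ by $o(L)$. There are at most
$(3P^{t/2})^N$ choices for the first point. Given the first, there are at most
$(5L^3P^{(t-s)/2})^N$ for each of the others. Thus
$h=n[(t-s)L/2+O(\ln L)]$. Distinct points have positive overlap and lie at least
$L^2P^{-s/2}/4$ apart, so their values of $u_{s,t}$ have correlation at most
$\exp(-L^4/32)$. The average of the $n$ values therefore has
$v=L[A(t)-A(s)+o(1)]/n$. The union bound gives \eqref{eq:block} for the average,
and hence for one of the points.

Now choose $t_0>0$ close to $t_*$ with $J_\beta(t_0)<0$, and a partition
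$t_0<t_1<\dots<t_k=1$. Suppose the component $\mathcal C$ of a typical point
$y_0$ has diameter greater than $\ell_{t_0}$. Use (ii) repeatedly to find
$y_{j+1}\in\mathcal C$, within $\ell_{t_j}/2$ of $y_j$, at which
\eqref{eq:block} holds for $(t_j,t_{j+1})$. Then $|y_k-y_j|\leq\ell_{t_j}$ for
every $j$. By (i), all these bounds hold at $y_k$, and
$u_{0,t_0}(y_k)=u_{0,t_0}(y_0)+o(L)$. Lemma~\ref{lem:plane} and
\eqref{eq:profile} give
\begin{equation}
 \frac{u(y_k)-e}L\leq\sum_j\sqrt{\Delta t_j\,\Delta A_j}
 -\int_{t_0}^1d_\beta+o(1),
\end{equation}
where $\Delta t_j$ and $\Delta A_j$ are the increments over the partition. As
the partition is refined, the sum tends to $\int_{t_0}^1a$. For a fine partition
and large $P$ the right side is therefore negative, contradicting $u(y_k)=e$.
This completes the proof of Theorem~\ref{thm:many}.

\paragraph{Nearly pure models.}

We use Talagrand's optimality condition \cite[Proposition 2.1]{Talagrand}.
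Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''=\beta^2f''-\hat m^{-2}$. Then
$m$ minimizes \eqref{eq:CS} if and only if $dm$ is supported on the maximizers
of $\phi$. In particular, $m=1$ when $\beta^2f(1)\leq\frac12$.

The ground-state depth of a pure model with $p\geq3$ exceeds
$e_\text{th}=e_\text{alg}$ \cite{ABC}. Choose $\beta_1$ with
$e(\beta_1)>e_\text{alg}$ at $\varepsilon=0$. By continuity this persists for
small $\varepsilon$, so every $e<e_\text{alg}$ has $\beta\leq\beta_1$. Since
$e/\beta=f(1)$ for small $\beta$ and $e(\beta)$ is increasing, the limit
$\mu/\beta\geq e/\beta$ of $|g|^2$ is bounded below uniformly in $e$ and
$\varepsilon$. The constant $M$ is uniform too. Hence $u(x_\theta)$ increases
over a fixed angle, to a point $x'$ with $u(x')\geq e+\kappa$, where $\kappa>0$
is independent of $e$ and $\varepsilon$.

The terms of degree above $p$ are $O(\sqrt\varepsilon)$ uniformly on $S$. For
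$0\leq\lambda\leq1$ we therefore have
$u(\lambda x')\geq\lambda^p[e+\kappa-O(\sqrt\varepsilon)]$. Also
$f''(\lambda^2q)\leq\lambda^{2p-4}f''(q)$, which gives
$W(\lambda^2)\geq(1-\lambda^p)e_\text{alg}$. For small $\varepsilon$, on the
segment from $x'$ to the origin,
\begin{equation}
 F\geq\lambda^p(e+\kappa/2)+(1-\lambda^p)e_\text{alg}>e.
\end{equation}
The criterion proves Theorem~\ref{thm:near}.

\paragraph{Evaluating the criterion in the $3+s$-spin models.}

Take $m$ equal to $z(1-q)/q$ below a point $q$, and to one above it. The
conditions $\phi(q)=\phi'(q)=0$ become
\begin{gather}
 \frac{f(q)}{qf'(q)}=\frac{(1+z)\ln(1+z)-z}{z^2},\\
 \beta^2=\frac q{(1-q)^2(1+z)f'(q)}.
\end{gather}
For $s=4$ and $5$ they are sufficient for optimality whenever $0<z(1-q)/q<1$.
Indeed, in both cases $3f'''^2-2f''f''''$ is a polynomial with positive
coefficients, so $(f'')^{-1/2}$ is strictly convex. The sign of $\phi''$ is that
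of the strictly concave function $\beta\hat m-(f'')^{-1/2}$. It is negative near
zero and vanishes at most twice. By Rolle's theorem both zeros lie in $(0,q)$,
and it follows that $\phi\leq0$.

We fix $q$ exactly as in Table~\ref{tab}, solve for $z$ and $\beta$, and obtain
from \eqref{eq:ep}
\begin{equation}
 e_p=\tfrac14\beta\big[1-q^p+z(1-q)q^{p-1}\big],\qquad p=3,s.
\end{equation}

\begin{table}[h]
\caption{Parameters for Theorem~\ref{thm:two}. The entries $q$, $b_3$, and $b_s$
are exact, and the rest are rounded.}\label{tab}
\begin{ruledtabular}
\begin{tabular}{lll}
 & $s=4$ & $s=5$\\ \hline
 $q$ & 0.9775 & 0.9735\\
 $z$ & 2.90347 & 4.04898\\
 $\beta$ & 17.3111 & 12.2373\\
 $e_3$ & 0.55575 & 0.54792\\
 $e_s$ & 0.64062 & 0.67926\\
 $\beta\mu$ & 73.221 & 61.677\\
 $b_3$ & 0.565 & 0.558\\
 $b_s$ & 0.654 & 0.699\\
 $\lambda_*$ & 0.4952 & 0.5992\\
 $W(\lambda_*^2)$ & 1.0891 & 1.0537\\ \hline
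 $e_\text{th}$ & 1.19535 & 1.22573\\
 $e$ & 1.19636 & 1.22718\\
 $R(\lambda_*)$ & 1.1970 & 1.2277
\end{tabular}
\end{ruledtabular}
\end{table}

First follow the boundary of the ellipse from $\sigma=0$ to $\sigma=0.01$. On
this arc $1-r\leq0.4\sigma$ and $\beta f''(r+\sigma)\sigma\leq1$. Since $\mu>4$,
\eqref{eq:arc} gives $F-e\geq(0.6\mu-0.5)\sigma>0$ for $\sigma>0$.

At the end of the arc, the parts of \eqref{eq:U} of degrees $3$ and $s$ are
$0.56507$ and $0.65440$ for $s=4$. For $s=5$ they are $0.55844$ and $0.70000$.
They exceed the numbers $b_3$ and $b_s$ in the table. On the segment to the
origin, at radius $\lambda$, we thus have
\begin{equation}
 F\geq R(\lambda)=b_3\lambda^3+b_s\lambda^s+W(\lambda^2).
\end{equation}
With $v=\lambda^{s-3}$, the sign of $R'(\lambda)$ is that of
\begin{equation}
 (3b_3+sb_sv)^2-6-s(s-1)v^2.
\end{equation}
This quadratic is negative at $v=0$ and positive at $v=1$. Its single root
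between them gives the minimizer $\lambda_*$ of $R$.

For $s=4$, the integral $W(\lambda_*^2)$ is elementary. For $s=5$, its integrand
is convex on $[\lambda_*^2,1]$, so the midpoint rule gives a lower bound, and
ten panels suffice. In both models the last three rows of the table show that
$e_\text{th}<e<R(\lambda_*)$. The criterion therefore applies at depth $e$. The
inequalities are strict and the $e_p$ are continuous, so it also applies on an
open interval around $e$. This proves Theorem~\ref{thm:two}.

\end{document}
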